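\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}

\title{Strong chain control sets of linear control systems\\ and the decay of jump functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear control system on $\R^n$, whose control range is a compact convex neighborhood of the origin, is shown to have exactly one strong chain control set. This set is convex and is given by an explicit formula involving the Legendre coefficients of averaged controls. For a family of integrator chains, its size is given by the Lebesgue constants of Legendre series. The multiples of a single nonincreasing jump function $\rho(\|x\|)$ detect this set for all such systems whose Jordan blocks on the imaginary axis have size at most $k\ge2$ if and only if $\int_1^\infty r^{\lfloor k/2\rfloor-1}\rho(r)\,dr<\infty$. For bilinear systems on $\R^3$, no jump function detects strong chain recurrence for all control ranges.
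\end{abstract}

\noindent\emph{Keywords:} linear control system, strong chain control set, jump function, Legendre polynomials

\noindent\emph{MSC:} 93B05, 93C05, 37B20

\section{Introduction}

We consider linear control systems on $\R^n$,
\begin{equation}\label{lin}
\dot x(t)=Ax(t)+Bu(t),\quad u\in\U,
\end{equation}
with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Throughout, $\U$ consists of the measurable functions on $\R$ with values in a compact convex neighborhood $\Omega$ of $0\in\R^m$. The pair $(A,B)$ need not be controllable. The solutions are written as $\psi(t,x_0,u)$.

Colonius and Santana \cite{CS} introduced strong chain control sets, following Hurley's treatment of chain recurrence on non-compact spaces \cite{Hur92,Hur95}. The jumps of a chain are bounded by an arbitrary positive continuous function of the state, which makes these sets invariant under topological conjugacy. The definition thus involves jump functions that decay arbitrarily fast at infinity. We ask how much decay is really needed. Do the multiples of one jump function suffice, and which function can be taken?

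An answer for \eqref{lin} requires knowing the strong chain control sets. For constant jump bounds, Colonius, Santana, and Viscovini \cite[Theorem 4.8]{CSV} prove that there is a unique chain control set $E=\overline{D_0}+L^0$, where $D_0$ is the control set containing the origin and $L^0$ is the center subspace of $A$. For strong chains, the only earlier computation for linear systems known to us is \cite[Examples 1 and 2]{CS}. There a Jordan block of size two, on which the control does not act, produces a strong chain control set strictly between $\overline{D_0}$ and $E$. That example may suggest that $L^0$ just has to be replaced by a smaller subspace. This is not so. For
\[
\ddot x=y+u,\qquad \ddot y=0,\qquad |u|\le1,
\]
the chain control set is $\R^4$ and equilibria exist for $|y|\le1$. We will see that the strong chain control set is given by $\dot y=0$ and $|y|\le 5/3$.

Our approach is to study very long trajectories whose end points stay bounded. After rescaling the time interval to $[-1,1]$, we expand the state and the control in Legendre polynomials. In the limit, the system equation decouples into one linear condition for each degree. The condition of degree zero describes the equilibria of an averaged system. The higher degrees describe excursions to infinity.

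Several ingredients come from earlier work. Limits of long trajectories are the prolongational limit sets of topological dynamics; cf.\ Auslander \cite{Aus} for the related generalized recurrence and Souza \cite{Sou} for linear control systems on Lie groups. Without controls, it is known that these limit sets single out about one half of each central Jordan block. Berger and Wynne \cite{BW} use this in their treatment of the topological classification of linear flows, and Costakis and Manoussos \cite{CM} treat iterates of matrices. Averaged support functions are a known tool in the asymptotic theory of reachable sets; cf.\ Fedorov and Ovseevich \cite{FO}.

Section \ref{S2} fixes the notions of chains and recalls facts on \eqref{lin}. Section \ref{S3} constructs a convex set $Z\subset L^0$ from Legendre coefficients. In Section \ref{S4}, Theorem \ref{main} proves that $E^*=\overline{D_0}+Z$ is the unique strong chain control set, and Corollary \ref{hautus} gives a rank test for $E^*=E$. Section \ref{S5} answers the question above. By Theorem \ref{test}, the multiples of a nonincreasing jump function $\rho(\|x\|)$ detect $E^*$ for all systems \eqref{lin} with central Jordan blocks of size at most $k\ge2$ exactly when
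\[
\int_1^\infty r^{\lfloor k/2\rfloor-1}\rho(r)\,dr<\infty .
\]
Section \ref{S6} shows that this does not extend to the affine systems studied in \cite{CS}. For each $\rho$, it fails for a bilinear system on $\R^3$ whose control range depends on $\rho$.

\medskip
\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean. The Legendre polynomial of degree $j$ is $P_j$. Thus $P_j(\pm1)=(\pm1)^j$, $|P_j|\le1$ on $[-1,1]$, and $\int_{-1}^1P_iP_j\,ds=\delta_{ij}/(j+\frac12)$.

\section{Preliminaries}\label{S2}

The first subsection introduces the sets to be compared. The second splits system \eqref{lin} into a hyperbolic part and a center part.

\subsection{Chains and jump functions}

The following notions from \cite[Section 3]{CS} apply to any control system on $\R^n$ with solutions $\psi$. A jump function is a continuous map $\varepsilon:\R^n\to(0,\infty)$. For $T>0$, a controlled $(\varepsilon,T)$-chain from $x$ to $y$ consists of points $x_0=x,\dots,x_\ell=y$ with $\ell\ge1$, controls $u_i\in\U$, and times $T_i\ge T$ such that
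\[
\|\psi(T_i,x_i,u_i)-x_{i+1}\|<\varepsilon(\psi(T_i,x_i,u_i)),\quad i=0,\dots,\ell-1 .
\]
If such chains exist for all $\varepsilon$ and $T$, then $x$ is strongly chain controllable to $y$. If this holds with $y=x$, then $x$ is strongly chain recurrent.

\begin{definition}\label{defstrong}
A strong chain control set is a nonvoid set $E^*$ that is maximal with the following two properties: (i) each point of $E^*$ is strongly chain controllable to each point of $E^*$; (ii) each point of $E^*$ lies on a trajectory that stays in $E^*$ for all $t\in\R$.
\end{definition}

Next we restrict the jump functions to the multiples of a given one.

\begin{definition}
A \emph{rate} is a continuous nonincreasing function $\rho:[0,\infty)\to(0,\infty)$. The set $E_\rho$ consists of the points $x$ such that for all constants $\delta,T>0$ there is a controlled $(\delta\rho(\|\cdot\|),T)$-chain from $x$ to $x$.
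\end{definition}

Every strongly chain recurrent point lies in $E_\rho$. Since $\rho\le\rho(0)$, every point of $E_\rho$ is chain controllable to itself with constant jump bounds. Hence it lies in a chain control set; cf.\ \cite[Proposition 2.13(ii)]{CSV}.

Write $x\rightsquigarrow y$ if there are $x_\nu\to x$, $\tau_\nu\to\infty$, and $u_\nu\in\U$ with $\psi(\tau_\nu,x_\nu,u_\nu)\to y$. A diagonal argument shows that this relation is closed in $\R^n\times\R^n$.

\begin{lemma}\label{twojumps}
For system \eqref{lin}, let $x\rightsquigarrow y$, let $\varepsilon$ be a jump function, and let $T>0$. Then there is $r>0$ such that a controlled $(\varepsilon,T)$-chain from $x'$ to $y'$ exists whenever $\|x'-x\|<r$ and $\|y'-y\|<r$.
\end{lemma}

\begin{proof}
The points $\psi(T,x',u)$ with $\|x'-x\|\le1$ and $u\in\U$, together with the unit ball around $y$, form a bounded set. Let $\varepsilon_0>0$ be a lower bound for $\varepsilon$ on this set, and take $r\in(0,1)$ with $2r\max\{1,\|e^{AT}\|\}<\varepsilon_0$. There are $\tau\ge2T$, $x''$, and $u$ with $\|x''-x\|<r$ and $\|\psi(\tau,x'',u)-y\|<r$. Start in $x'$ and apply $u$. Jump to $\psi(T,x'',u)$ at time $T$, and to $y'$ at time $\tau$.
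\end{proof}

\subsection{Linear control systems}

Let $\R^n=L^+\oplus L^0\oplus L^-$ be the decomposition into the unstable, center, and stable subspaces of $A$, with projections $\pi^+,\pi^0,\pi^-$. For $u\in\U$, the system induced on $L^+\oplus L^-$ has the unique bounded solution
\begin{equation}\label{bounded}
e(u,t)=\int_{-\infty}^te^{A(t-s)}\pi^-Bu(s)\,ds-\int_t^\infty e^{A(t-s)}\pi^+Bu(s)\,ds ,
\end{equation}
and $e(u,t)=e(u(t+\cdot),0)$. Put
\[
Q:=\{e(u,0)\mid u\in\U\},\qquad R:=L^0\cap\im[B\ AB\ \cdots\ A^{n-1}B].
\]
The set $Q$ is compact and convex, and $R$ is the smallest $A$-invariant subspace containing $\im\pi^0B$. We use the following result of Colonius, Santana, and Viscovini \cite[Corollary 2.17 and Theorem 4.8]{CSV}; for the description by $e(u,t)$, cf.\ \cite[Theorem 3]{CS2}.

\begin{theorem}\label{known}
The control set $D_0$ of \eqref{lin} containing the origin satisfies $\overline{D_0}=Q+R$. There is exactly one chain control set, namely $E=Q+L^0$.
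\end{theorem}

Write $A|_{L^0}=S+N$ with $S$ semisimple and $N$ nilpotent. Both maps are polynomials in $A|_{L^0}$, and their kernels and images are taken in $L^0$. The group $e^{St}$, $t\in\R$, is bounded and quasi-periodic. In particular, $e^{S\tau_\nu}\to I$ for some sequence $\tau_\nu\to\infty$. We fix integers
\[
k\ge2\ \text{ with }\ N^k=0,\qquad d:=\lfloor k/2\rfloor .
\]
For a trajectory $x(\cdot)$ of \eqref{lin}, the function $\xi(t)=e^{-St}\pi^0x(t)$ solves
\begin{equation}\label{center}
\dot\xi(t)=N\xi(t)+e^{-St}\pi^0Bu(t).
\end{equation}
The forcing term takes values in $G:=\spn\{e^{St}\pi^0Bv\mid t\in\R,\ v\in\R^m\}$, and
\begin{equation}\label{RG}
R=G+NG+\dots+N^{k-1}G .
\end{equation}

\section{Averaged controls and Legendre coefficients}\label{S3}

In this section we define the set $Z$, which will be the center component of the strong chain control set.

For $c\in L^0$ let $\sigma(t,c):=\max_{v\in\Omega}\langle c,e^{-St}\pi^0Bv\rangle$. This function is nonnegative and almost periodic in $t$. It is sublinear in $c$, and Lipschitz in $c$ uniformly in $t$. Hence the mean value
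\begin{equation}\label{mean}
\sigma_K(c):=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\sigma(t,c)\,dt
\end{equation}
exists and is the support function of a compact convex set $K\subset L^0$, the \emph{averaged control range}. If $S=0$, then $K=\pi^0B\Omega$.

The Legendre coefficients of a function $w$ on $[-1,1]$ are $\widehat w_j:=(j+\frac12)\int_{-1}^1w(s)P_j(s)\,ds$. Define
\[
M:=\{(\widehat w_0,\dots,\widehat w_{k-1})\mid w:[-1,1]\to K\text{ measurable}\}.
\]
For a function $f$ on $[0,\tau]$ we use the rescaled polynomials and coefficients
\[
p_j(t):=P_j(2t/\tau-1),\qquad \widehat f_j:=\frac{2j+1}{\tau}\int_0^\tau f(t)p_j(t)\,dt .
\]
Let $\mu(\tau,u)\in G^k$ consist of the coefficients of degree $0,\dots,k-1$ of $e^{-St}\pi^0Bu(t)$, $t\in[0,\tau]$.

\begin{lemma}\label{averaging}
(i) One has $e^{St}K=K$ for all $t$, and $M$ is a compact convex neighborhood of $0$ in $G^k$.

(ii) For $\tau\to\infty$, one has $\dist(\mu(\tau,u),M)\to0$ uniformly in $u\in\U$.

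(iii) Let $u^1,u^2\in\U$, and let $\mu^\tau\in G^k$ converge for $\tau\to\infty$ to an interior point of $M$ relative to $G^k$. Then for all large $\tau$ there is $u\in\U$ with $\mu(\tau,u)=\mu^\tau$ and
\begin{equation}\label{ends}
u(t)=u^1(t)\text{ for }t\le\sqrt\tau,\qquad u(t)=u^2(t-\tau)\text{ for }t\ge\tau-\sqrt\tau .
\end{equation}
\end{lemma}

\begin{proof}
(i) The invariance of $K$ holds because the mean \eqref{mean} is invariant under time shifts. If $c\perp G$, then $\sigma_K(c)=0$. If $0\ne c\in G$, then $\sigma(\cdot,c)$ does not vanish identically, since $0\in\operatorname{int}\Omega$. Being nonnegative and almost periodic, it has positive mean. So $K$ is a neighborhood of $0$ in $G$. Taking $w=\sum_j\mu_jP_j$ with small $\mu_j\in G$ shows that $M$ is a neighborhood of $0$ in $G^k$. It is compact and convex, since the functions with values in $K$ form a weak$^*$ compact convex set.

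(ii) The set $M_\tau:=\{\mu(\tau,u)\mid u\in\U\}$ is also compact and convex. For $(c_0,\dots,c_{k-1})\in G^k$ put $c(s)=\sum_j(j+\frac12)P_j(s)c_j$. By pointwise maximization, the support functions of $M_\tau$ and $M$ at $(c_0,\dots,c_{k-1})$ are
\[
\frac2\tau\int_0^\tau\sigma\bigl(t,c(2t/\tau-1)\bigr)\,dt\qquad\text{and}\qquad\int_{-1}^1\sigma_K(c(s))\,ds .
\]
If $c(\cdot)$ is replaced by a step function, the first expression converges to the second by \eqref{mean}. Uniform approximation gives the same for $c(\cdot)$. The support functions are uniformly Lipschitz, so they converge uniformly on the unit sphere. This means that $M_\tau\to M$ in the Hausdorff metric.

(iii) Imposing \eqref{ends} on a control changes $\mu(\tau,u)$ by $O(\tau^{-1/2})$. Hence the compact convex sets $M'_\tau\subset G^k$ obtained from the controls with \eqref{ends} also converge to $M$. There is $r>0$ such that, for large $\tau$, the ball in $G^k$ of radius $r$ around $\mu^\tau$ lies in $M$. For large $\tau$ and all unit vectors $c\in G^k$ it follows that
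\[
\langle c,\mu^\tau\rangle\le\max_{\mu\in M}\langle c,\mu\rangle-r\le\max_{\mu\in M'_\tau}\langle c,\mu\rangle .
\]
Thus $\mu^\tau\in M'_\tau$.
\end{proof}

Consider the decreasing sequence of $A$-invariant subspaces
\[
F_j:=R+\im N^j,\quad j\ge0,\qquad\text{with }F_0=L^0 .
\]

\begin{definition}\label{defZ}
A tuple $(z_0,\dots,z_{k-1})$ is \emph{admissible} if there is $\mu\in M$ with
\begin{equation}\label{adm}
z_j\in F_j\quad\text{and}\quad N^j(Nz_j+\mu_j)=0\qquad\text{for }j=0,\dots,k-1 .
\end{equation}
We set
\[
Z:=\{z_0+\dots+z_{k-1}\mid (z_j)\text{ admissible}\},\qquad
W:=\sum_{j=0}^{k-1}\bigl(F_j\cap\ker N^{j+1}\bigr).
\]
\end{definition}

For $j=0$, condition \eqref{adm} says that $z_0$ is an equilibrium of $\dot\xi=N\xi+\mu_0$, where $\mu_0\in K$. The next lemma collects the properties of $Z$ that we need.

\begin{lemma}\label{propZ}
(i) The set $Z$ is the sum of the subspace $W$ and a compact convex set containing $0$. Furthermore, $R\subset F_d\subset W$.

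(ii) If $(z_j)$ is admissible, then so is $((-1)^jz_j)$.

(iii) One has $e^{At}Z+R\subset Z$ for all $t\in\R$.

(iv) Let $z_j^\nu\in F_j$ and $\mu^\nu\in G^k$ be sequences with $\dist(\mu^\nu,M)\to0$ and $N^j(Nz_j^\nu+\mu_j^\nu)\to0$ for $j=0,\dots,k-1$. Then $\dist\bigl(\sum_j(-1)^jz_j^\nu,Z\bigr)\to0$.
\end{lemma}

\begin{proof}
(i) Choose subspaces $C_j$ with $F_j=C_j\oplus(F_j\cap\ker N^{j+1})$. Admissibility depends only on the components of the $z_j$ in $C_j$. Since $N^{j+1}$ is injective on $C_j$, the admissible tuples in $C_0\times\dots\times C_{k-1}$ form a compact convex set containing $0$. This proves the first assertion. The summand of $W$ with $j=k-1$ contains $R$. The summand with $j=d$ contains $\im N^d$, because $2d+1\ge k$.

(ii) Replacing $w(s)$ by $w(-s)$ multiplies $\widehat w_j$ by $(-1)^j$.

(iii) The map $e^{St}$ commutes with $N$ and preserves $K$ and every $F_j$. So it preserves $Z$. If \eqref{adm} holds, then $Nz_j+\mu_j\in F_j\cap\ker N^{j+1}$ and $\mu_j\in R$, hence $Nz_j\in W$. Since $NW\subset W$, we obtain $e^{Nt}z-z\in W$ for all $z\in Z$. Now use (i).

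(iv) By (i) we may assume that $z_j^\nu\in C_j$. Every subsequence has a further subsequence along which $\mu^\nu$ converges to some $\mu\in M$. Along it $N^{j+1}z_j^\nu$ converges, and hence so does $z_j^\nu$. The limits form an admissible tuple, and the assertion follows from (ii).
\end{proof}

\section{The strong chain control set of a linear system}\label{S4}

We first realize admissible tuples by long trajectories. Then we show that chains starting outside of $Z$ escape to infinity if their jumps are small in a weighted sense.

\begin{lemma}\label{connect}
For every admissible tuple $(z_j)$ and all $q,q'\in Q$,
\[
q+\sum_j(-1)^jz_j\ \rightsquigarrow\ q'+\sum_jz_j .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be as in \eqref{adm}. For $\lambda\in(0,1)$, the tuple $(\lambda z_j)$ satisfies \eqref{adm} with the interior point $\lambda\mu$ of $M$. Since $\rightsquigarrow$ is closed, we may assume that $\mu$ itself is an interior point.

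\textbf{Step 1:} We construct a slowly varying curve on $[0,\tau]$ with the desired end points. For a scalar polynomial $p$, an integer $i\ge0$, and $b\in L^0$, put
\[
\Gamma(p,i,b)(t):=\sum_{l=0}^ip^{(l)}(t)N^{i-l}b .
\]
A telescoping sum gives
\[
\Bigl(\frac{d}{dt}-N\Bigr)\Gamma(p,i,b)=p^{(i+1)}b-pN^{i+1}b .
\]
By \eqref{RG} we can write $z_j=N^jb_j+\sum_{i=0}^{k-1}N^ig_{ji}$ with $b_j\in L^0$ and $g_{ji}\in G$. Define
\[
\gamma:=\sum_{j=0}^{k-1}\Bigl[\Gamma(p_j,j,b_j)+\sum_{i=0}^{k-1}\Gamma(p_j,i,g_{ji})\Bigr].
\]
Since $p_j^{(l)}=O(\tau^{-l})$ on $[0,\tau]$, we have
\begin{equation}\label{gammaends}
\gamma(0)\to\sum_j(-1)^jz_j\quad\text{and}\quad\gamma(\tau)\to\sum_jz_j\qquad\text{for }\tau\to\infty .
\end{equation}
Since $p_j^{(j+1)}=0$, the curve satisfies
\[
\dot\gamma=N\gamma-\sum_jp_jNz_j+g,\qquad\text{where }g:=\sum_{j,i}p_j^{(i+1)}g_{ji}.
\]
The function $g$ takes values in $G$ and is $O(1/\tau)$ uniformly on $[0,\tau]$.

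\textbf{Step 2:} We join the end points of $\gamma$ by a solution of \eqref{center}. Write $q=e(u^1,0)$ and $q'=e(u^2,0)$. For large $\tau$, Lemma \ref{averaging}(iii) yields $u\in\U$ with \eqref{ends} and $\mu_j(\tau,u)=\mu_j+\widehat g_j$ for all $j<k$. Let $\xi$ solve \eqref{center} with this control and $\xi(0)=\gamma(0)$. Then
\[
\xi(\tau)-\gamma(\tau)=e^{N\tau}\int_0^\tau e^{-Nt}f(t)\,dt,\qquad
f(t):=e^{-St}\pi^0Bu(t)-g(t)+\sum_jp_j(t)Nz_j .
\]
By \eqref{adm}, we have $\widehat f_j=\mu_j+Nz_j\in\ker N^j$ for $j<k$. For $l<k$, the moment $\int_0^\tau t^lf(t)\,dt$ is a linear combination of $\widehat f_0,\dots,\widehat f_l$, so it lies in $\ker N^l$. Expanding $e^{-Nt}$, we conclude that $\xi(\tau)=\gamma(\tau)$.

\textbf{Step 3:} The function $e(u,t)+e^{St}\xi(t)$ is a trajectory of \eqref{lin}. The kernels in \eqref{bounded} decay exponentially, so \eqref{ends} implies $e(u,0)\to q$ and $e(u,\tau)\to q'$. Let $\tau\to\infty$ along a sequence with $e^{S\tau}\to I$. The assertion then follows from \eqref{gammaends}.
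\end{proof}

The exponent $d-1$ in the following lemma will determine the required decay of the jump functions.

\begin{lemma}\label{escape}
For each $z\in L^0\setminus Z$ there is $\eta\in(0,1)$ with the following property. Let $\tau\ge1/\eta$ and $u\in\U$. Let $\xi:[0,\tau]\to L^0$ with $\xi(0)=z$ solve \eqref{center}, except at finitely many times $t_i\in[1,\tau)$, where it jumps by $f_i\in L^0$. Then
\[
\sum_it_i^{d-1}\|f_i\|\le\eta\quad\text{implies}\quad\|\xi(\tau)\|>\eta\tau .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such functions $\xi$, whose index we suppress, with
\begin{equation}\label{contra}
\tau\to\infty,\qquad\sum_it_i^{d-1}\|f_i\|\to0,\qquad\xi(\tau)/\tau\to0 .
\end{equation}
Put $\mu=\mu(\tau,u)$. These vectors are bounded, and $\dist(\mu,M)\to0$ by Lemma \ref{averaging}(ii). The coefficients $\widehat\xi_j$ need not be bounded.

\textbf{Step 1:} We claim that
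\begin{equation}\label{step1}
N^j(N\widehat\xi_j+\mu_j)\to0\qquad\text{for }j=0,\dots,k-1 .
\end{equation}
Multiply \eqref{center} by $p_j$ and integrate by parts between the jump times. This gives
\[
N\widehat\xi_j+\mu_j=\frac{2j+1}{\tau}\Bigl[\xi(\tau)-(-1)^jz-\sum_ip_j(t_i)f_i-\int_0^\tau\dot p_j(t)\xi(t)\,dt\Bigr].
\]
By \eqref{contra}, the first three terms in the bracket are $o(\tau)$. The integral equals $\int_{-1}^1P_j'(s)\,\xi(\tau(s+1)/2)\,ds$. So it is a linear combination of $\widehat\xi_0,\dots,\widehat\xi_{j-1}$ with coefficients independent of $\tau$, and it vanishes for $j=0$. Suppose that \eqref{step1} holds for all indices $l<j$. Then $N^{l+1}\widehat\xi_l$, and hence $N^j\widehat\xi_l$, is bounded for $l<j$. Applying $N^j$ to the displayed identity yields \eqref{step1} for $j$.

\textbf{Step 2:} Put $y:=z+\sum_ie^{-Nt_i}f_i$. By variation of parameters and \eqref{RG}, outside the jump times we have
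\[
\xi(t)\in e^{Nt}y-\sum_{t_i>t}e^{N(t-t_i)}f_i+R .
\]
In the exponential series, the terms of order at least $d$ lie in $\im N^d$. Hence $\xi=\beta+\varphi+r$, where $\varphi$ takes values in $F_d$ and
\[
\beta(t):=\sum_{l<d}\frac{t^l}{l!}N^ly,\qquad r(t):=-\sum_{t_i>t}\ \sum_{l<d}\frac{(t-t_i)^l}{l!}N^lf_i .
\]
In the last sum $|t-t_i|^l\le t_i^{d-1}$. So $r\to0$ uniformly by \eqref{contra}, and $\widehat r_j\to0$. Since $p_j$ is orthogonal to $t^l$ for $l<j$, we have $\widehat\beta_j\in\im N^j$, and $\widehat\beta_j=0$ for $j\ge d$. Furthermore,
\begin{equation}\label{beta0}
\sum_{j<d}(-1)^j\widehat\beta_j=\beta(0)=z-\varphi(0)-r(0).
\end{equation}

\textbf{Step 3:} For $j<d$ let $z_j:=\widehat\beta_j+\widehat\varphi_j$. For $d\le j<k$ choose $z_j\in R$ with $\widehat\varphi_j-z_j\in\im N^d$. In the second case $N^{j+1}(\widehat\varphi_j-z_j)=0$, since $j+1+d\ge2d+1\ge k$. Thus for all $j<k$,
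\[
z_j\in F_j,\qquad z_j-\widehat\beta_j\in F_d,\qquad N^{j+1}(\widehat\xi_j-z_j)\to0 .
\]
By \eqref{step1}, Lemma \ref{propZ}(iv) applies and gives $\dist(\sum_j(-1)^jz_j,Z)\to0$. By \eqref{beta0}, this sum lies in $z-r(0)+F_d$. Since $Z+F_d=Z$ and $Z$ is closed, it follows that $z\in Z$. This is a contradiction.
\end{proof}

We can now determine the strong chain control sets.

\begin{theorem}\label{main}
Consider a linear control system \eqref{lin}, where $\Omega$ is a compact convex neighborhood of the origin. Let $k\ge2$ satisfy $N^k=0$, and put $d=\lfloor k/2\rfloor$.

(i) There is exactly one strong chain control set. It is the closed convex set
\[
E^*=Q+Z=\overline{D_0}+Z
\]
with $Z$ from Definition \ref{defZ}, and it equals the set of strongly chain recurrent points.

(ii) If a rate $\rho$ satisfies $\int_1^\infty r^{d-1}\rho(r)\,dr<\infty$, then $E_\rho=E^*$.
\end{theorem}

\begin{proof}
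By Lemma \ref{propZ}(i) and Theorem \ref{known}, the set $Q+Z$ is closed and convex and equals $\overline{D_0}+Z$.

\textbf{Claim 1:} The set $Q+Z$ has properties (i) and (ii) of Definition \ref{defstrong}.

Let $x=q+\sum_jz_j$ with $q\in Q$ and $(z_j)$ admissible, and put $x'=q+\sum_j(-1)^jz_j$. Lemmas \ref{connect} and \ref{propZ}(ii) give $x\rightsquigarrow x'$ and $x'\rightsquigarrow x$. Fix a jump function $\varepsilon$ and $T>0$. By Lemma \ref{twojumps}, the point $x$ has a neighborhood in which any two points are joined, in both directions, by controlled $(\varepsilon,T)$-chains passing through $x'$. The segment between two points of $Q+Z$ is covered by finitely many such neighborhoods. Concatenation yields property (i).

If $q=e(u,0)$ and $z\in Z$, then Lemma \ref{propZ}(iii) shows that
\[
\psi(t,q+z,u)\in e(u,t)+e^{At}z+R\subset Q+Z\qquad\text{for all }t\in\R .
\]
This is property (ii).

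\textbf{Claim 2:} For $\rho$ as in assertion (ii), one has $E_\rho\subset Q+Z$.

Let $x\in E_\rho$. Then $x\in E=Q+L^0$, so it suffices to show that $z:=\pi^0x\in Z$. Suppose that $z\notin Z$, take $\eta$ from Lemma \ref{escape}, and put $C:=\sup_t\|e^{-St}\pi^0\|$. Choose $\delta>0$ and then $T\ge1/\eta$ with
\begin{equation}\label{choice}
C\delta\int_0^\infty(t+1)^{d-1}\rho(\eta t/C)\,dt\le\eta,\qquad \eta T/C>\|x\|+\delta\rho(0).
\end{equation}
Consider a controlled $(\delta\rho(\|\cdot\|),T)$-chain from $x$ to $x$. We view it as a piecewise trajectory $x(t)$ with jump times $t_1<\dots<t_\ell$, and denote by $y_i$ the point reached just before the $i$-th jump. The function $\xi(t)=e^{-St}\pi^0x(t)$ solves \eqref{center}, with jumps satisfying $\|f_i\|\le C\delta\rho(\|y_i\|)$.

We show by induction that $\|y_i\|>\eta t_i/C$. Suppose that this holds for all $l<i$. Since $T\ge1$, the intervals $(t_l-1,t_l)$ are disjoint subsets of $(0,\infty)$. Monotonicity of $\rho$ and \eqref{choice} give
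\[
\sum_{l<i}t_l^{d-1}\|f_l\|\le C\delta\sum_{l<i}t_l^{d-1}\rho(\eta t_l/C)\le\eta .
\]
Lemma \ref{escape} on $[0,t_i]$ yields $C\|y_i\|\ge\|\xi(t_i-)\|>\eta t_i$, which completes the induction. In particular, $\|y_\ell\|>\eta T/C$. But the last jump leads from $y_\ell$ to $x$, so $\|y_\ell\|<\|x\|+\delta\rho(0)$. This contradicts \eqref{choice} and proves Claim 2.

Rates as in (ii) exist, and $E_\rho$ contains all strongly chain recurrent points. Hence the two claims show that $E_\rho$, the set $Q+Z$, and the set of strongly chain recurrent points coincide. Every set with property (i) of Definition \ref{defstrong} is therefore contained in $Q+Z$. This proves maximality and uniqueness.
\end{proof}

In particular, $Z=\pi^0E^*$ does not depend on the choice of $k$. The following rank test decides when the two kinds of chain control sets agree.

\begin{corollary}\label{hautus}
For system \eqref{lin}, the following are equivalent:

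(a) $E^*=E$;

(b) $L^0=R+\ker N$;

(c) $\rank[(A-\lambda I)^2\ \ (A-\lambda I)B]=\rank(A-\lambda I)$ for all $\lambda\in i\R$.

\noindent In particular, $E^*=\R^n$ if and only if all eigenvalues of $A$ lie in $i\R$ and (c) holds.
\end{corollary}

\begin{proof}
By Lemma \ref{propZ}(i), condition (a) means that $W=L^0$. We have
\[
R+\ker N\subset W\subset R+\ker N+\im N .
\]
If the space on the right equals $L^0$, then $N$ induces a surjective nilpotent map on $L^0/(R+\ker N)$, so this quotient is trivial. Hence (a) and (b) are both equivalent to $L^0=R+\ker N+\im N$.

Now complexify. For $\lambda\in i\R$, let $\pi_\lambda$ be the spectral projection onto the generalized eigenspace $V_\lambda$. The last condition says that
\[
V_\lambda=\im\pi_\lambda B+(V_\lambda\cap\ker N)+NV_\lambda,\quad\text{i.e.,}\quad NV_\lambda=N\im\pi_\lambda B+N^2V_\lambda ,
\]
for all such $\lambda$. This is (c), because $A-\lambda I$ equals $N$ on $V_\lambda$ and is invertible on the other generalized eigenspaces. The final assertion holds since $Q$ is compact.
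\end{proof}

\begin{remark}
Let $h(x)=(x,1)/\|(x,1)\|$. By \cite[Corollary 2]{CS}, the strong chain control sets of the system induced on the open northern hemisphere of the Poincar\'e sphere are the images under $h$ of those in $\R^n$. So for \eqref{lin} the only one is $h(E^*)$. Since $E^*$ is the sum of $W$ and a compact set, the closure of $h(E^*)$ meets the equator exactly in $\{(w,0)\mid w\in W,\ \|w\|=1\}$.
\end{remark}

\begin{remark}
If $\pi^0B=0$, then $Z=W=\sum_j(\im N^j\cap\ker N^{j+1})$. After complexification, this space is spanned by the first $\lceil l/2\rceil$ vectors of each central Jordan chain of length $l$; compare \cite{BW,CM}. For $l=2$ one recovers \cite[Examples 1 and 2]{CS}.
\end{remark}

The next example shows the effect of the Legendre coefficients of higher degree.

\begin{example}\label{lebesgue}
For $d\ge1$, consider on $\R^{2d}$ the integrator chain
\begin{equation}\label{chain}
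\dot x=Nx+e_du,\quad u\in[-1,1],\qquad Ne_1=0,\quad Ne_{i+1}=e_i ,
\end{equation}
where $e_1,\dots,e_{2d}$ is the standard basis. With $y=x_{d+1}$, it reads $x_1^{(d)}=y+u$, $y^{(d)}=0$. Here $k=2d$, $Q=\{0\}$, and $R=\spn(e_1,\dots,e_d)$. The elements of $M$ are given by $\mu_j=\widehat w_je_d$ with $w:[-1,1]\to[-1,1]$.

For $j\ge d$ we have $F_j=R$ and $N^jR=0$, so \eqref{adm} only requires $z_j\in R$. For $j<d$, condition \eqref{adm} means that $z_j\in-\widehat w_je_{d+1}+\spn(e_1,\dots,e_{j+1})$. Maximizing $|\sum_{j<d}\widehat w_j|$ gives
\[
E^*=\R^d\times[-\Lambda_d,\Lambda_d]\times\{0\}^{d-1},\qquad
\Lambda_d=\int_{-1}^1\Bigl|\sum_{j<d}\bigl(j+\tfrac12\bigr)P_j(s)\Bigr|\,ds .
\]
The number $\Lambda_d$ is the Lebesgue constant of the Legendre partial sum of degree $d-1$. One computes
\[
\Lambda_1=1,\qquad\Lambda_2=\tfrac53,\qquad\Lambda_3=1+\tfrac{12}{25}\sqrt6 ,
\]
and $\Lambda_d\sim\sqrt{8d/\pi}$ for $d\to\infty$ by Gronwall \cite{Gro}; cf.\ Qu and Wong \cite{QW}. For comparison, $\overline{D_0}=\R^d\times\{0\}^d$ and $E=\R^{2d}$.

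Along every trajectory through a point of $E^*$ with $|y|>1$, one has $|\dot x_d|\ge|y|-1$ with constant sign. So all these trajectories are unbounded in both time directions. Moreover, the chains may have to leave $E^*$. For $d=2$, the invariant hyperplane $x_4=0$ contains $E^*$. By Theorem \ref{main}, the system restricted to it has only the smaller strong chain control set $\R^2\times[-1,1]$.
\end{example}

The role of averaging is visible in a resonant system.

\begin{example}
On $\mathbb C^2=\R^4$ let $\dot\zeta_1=i\zeta_1+\zeta_2+u$ and $\dot\zeta_2=i\zeta_2$, with real $u\in[-1,1]$. Since $|\cos t|$ has mean $2/\pi$, the set $K$ is the disc of radius $2/\pi$ in $R=F_1=\mathbb C\times\{0\}$. Theorem \ref{main} with $k=2$ gives $E^*=\{(\zeta_1,\zeta_2)\mid|\zeta_2|\le2/\pi\}$.
\end{example}

\section{Decay rates for linear systems}\label{S5}

We show that the integrability condition in Theorem \ref{main}(ii) cannot be weakened.

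\begin{theorem}\label{test}
Let $k\ge2$ and $d=\lfloor k/2\rfloor$, and let $\rho$ be a rate. The equality $E_\rho=E^*$ holds for all systems \eqref{lin}, in all dimensions, whose Jordan blocks for eigenvalues in $i\R$ have size at most $k$ if and only if
\[
\int_1^\infty r^{d-1}\rho(r)\,dr<\infty .
\]
If the integral diverges, the equality fails for a single-input system on $\R^{2d+2}$ that does not depend on $\rho$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{main}(ii). Suppose that the integral diverges. We extend system \eqref{chain} by two scalar equations with the same control,
\[
\dot a=b+u,\qquad\dot b=0 .
\]
The matrix $A=N$ of the extended system is nilpotent, with Jordan blocks of sizes $2d$ and $2$. Denote by $X(b)$ the point with $x=0$, $a=0$, and last coordinate $b$.

\textbf{Step 1:} There is $b\in(0,1)$ with $X(b)\notin E^*$.

Let $(z_j)$ be admissible with $\mu_j=\widehat w_jB$ and $|w|\le1$, and suppose that $\sum_jz_j$ has coordinate $b=1$. This coordinate vanishes on $F_j$ for $j\ge1$. The equation $Nz_0+\widehat w_0B=0$ shows that the coordinates $b$ and $x_{d+1}$ of $z_0$ both equal $-\widehat w_0$. Hence $\widehat w_0=-1$. This forces $w=-1$ almost everywhere, so $\widehat w_j=0$ for $j\ge1$.

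The coordinate $x_{d+1}$ of $z_j$ then vanishes for all $j\ge1$. For $j<d$ this follows from $N^{j+1}z_j=0$, and for $j\ge d$ from $z_j\in F_d$. So $\sum_jz_j$ has coordinate $x_{d+1}=1$, and therefore $X(1)\notin E^*$. Since $E^*$ is closed, $X(b)\notin E^*$ for $b$ close to $1$.

It remains to show that $X(b)\in E_\rho$ for every $b\in(0,1)$. Fix $\delta>0$ and $T\ge1$.

\textbf{Step 2:} We construct a function that rises slowly from $0$ to $1$ and returns to $0$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $C:=2^d+1+T(d+2)$. Since $\rho$ is nonincreasing and the integral diverges, $\sum_\nu2^{\nu d}\rho(C2^\nu)=\infty$. Hence there are $\alpha_0,\dots,\alpha_{\nu_0}\ge0$ with sum $1$ and
\begin{equation}\label{alpha}
\alpha_\nu2^{-\nu d}\|\chi^{(d)}\|_\infty<\delta\rho(C2^\nu)\qquad\text{for all }\nu\le\nu_0 .
\end{equation}
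For an integer $L>2^{\nu_0+2}$ define the smooth function
\[
\phi(s):=\sum_{\nu=0}^{\nu_0}\alpha_\nu\,\chi\bigl(2^{-\nu}\min\{s,L-s\}\bigr)\in[0,1].
\]
We have $\sum_{i\in\mathbb Z}\phi(i)/(L+d)\to1$ for $L\to\infty$. So we can choose $L$ and $\lambda\in(0,1]$ such that the numbers $c_i:=\lambda\phi(i)$ satisfy $\sum_ic_i=b(L+d)$.

\textbf{Step 3:} We turn the sequence $(c_i)$ into a chain.

Let $\beta_l$ be the $l$-fold convolution of the indicator function of $[0,1)$, i.e., the cardinal B-spline of order $l$; cf.\ de Boor \cite{dB}. It is nonnegative with support $[0,l]$ and integral $1$, and its integer translates sum to $1$. For $l\ge2$, one has $\beta_l'(s)=\beta_{l-1}(s)-\beta_{l-1}(s-1)$ off the integers. Put $\tau:=(L+d)T$ and
\[
y(t):=\sum_ic_i\,\beta_d(t/T-i),\qquad t\in[0,\tau].
\]
Then $0\le y\le1$, the function $y$ vanishes near $0$ and near $\tau$, and $\int_0^\tau y\,dt=b\tau$. With $(\nabla c)_i=c_i-c_{i-1}$, we find
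\[
y^{(l)}(t)=T^{-l}\sum_i(\nabla^lc)_i\,\beta_{d-l}(t/T-i),\qquad|y^{(l)}|\le2^l\qquad\text{for }l<d .
\]
Thus $y^{(l)}$ is continuous for $l<d-1$. The function $y^{(d-1)}$ is constant between consecutive multiples of $T$, and at $iT$ it jumps by $T^{1-d}(\nabla^dc)_i$. Now set $u:=-y$ and
\[
x_1=\dots=x_d:=0,\qquad x_{d+1+l}:=y^{(l)}\ \ (l<d),\qquad a(t):=\int_0^t(b-y(s))\,ds .
\]
With the constant coordinate $b$, this solves the extended system between the multiples of $T$. It starts and ends in $X(b)$, and only $x_{2d}$ jumps.

\textbf{Step 4:} We estimate the jumps.

Since $a(0)=a(\tau)=0$ and $|\dot a|\le1$, the state just before time $iT$ has norm at most
\begin{equation}\label{normbound}
2^d+1+T\min\{i,L+d-i\}.
\end{equation}
By the mean value theorem for finite differences, the jump at $iT$ has length at most $|\phi^{(d)}(s)|$ for some $s\in[i-d,i]$. If this number is nonzero, then $\min\{s,L-s\}\in(2^\nu,2^{\nu+1})$ for exactly one $\nu\le\nu_0$. By \eqref{alpha}, the jump is then shorter than $\delta\rho(C2^\nu)$. On the other hand,
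\[
\min\{i,L+d-i\}\le\min\{s,L-s\}+d\le2^{\nu+1}+d ,
\]
so \eqref{normbound} is at most $C2^\nu$. Since $\rho$ is nonincreasing, we have obtained a controlled $(\delta\rho(\|\cdot\|),T)$-chain from $X(b)$ to itself.
\end{proof}

\begin{remark}
For $\rho(r)=(1+r)^{-\alpha}$, the condition in Theorem \ref{test} reads $\alpha>\lfloor k/2\rfloor$. The test is sharp for the class of systems, and a particular system may need less decay. For instance, under the conditions of Corollary \ref{hautus} every rate satisfies $E_\rho=E^*$.
\end{remark}

\section{Decay rates for bilinear systems}\label{S6}

By Theorem \ref{main}, the rate $\rho(r)=e^{-r}$ detects strong chain recurrence for all systems \eqref{lin} in all dimensions. We show that no rate does so for all bilinear systems on $\R^3$. Every jump function $\varepsilon$ dominates the rate $\rho(r)=\min_{\|x\|\le r}\varepsilon(x)$, so non-radial jump functions do not help.

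\begin{theorem}\label{bilinear}
For every rate $\rho$ there is a compact convex neighborhood $\Omega$ of $0\in\R^2$ such that, for the system
\[
\dot x=z-u_1y,\qquad\dot y=\bigl(\tfrac34+u_2\bigr)z,\qquad\dot z=0,\qquad(u_1,u_2)\in\Omega,
\]
the point $X=(0,0,1)$ lies in $E_\rho$ but is not strongly chain recurrent.
\end{theorem}

\begin{proof}
Write $u=u_1$ and $v=\frac34+u_2$. For $|u|\le1$ let
\[
\theta(u):=\frac1{2\rho(0)}\int_0^{|u|}\rho(2+2/s)\,ds .
\]
The integrand is positive and nondecreasing. So $\theta$ is convex and increasing in $|u|$, with $\theta(0)=0$ and $0<\theta(u)\le\frac12$ for $u\ne0$. Define $\Omega$ by the conditions $|u|\le1$ and $\theta(u)\le v\le1$.

\textbf{Claim 1:} The point $X$ is not strongly chain recurrent.

Consider a trajectory that starts within distance $\frac12$ of $X$ and has norm at most $Y$ at time $t>0$, where $Y\ge1$. Then $z\ge\frac12$ and $y$ is nondecreasing, so $|y|\le Y$ on $[0,t]$. With $c(Y):=2Y/\theta(1/(4Y))$, we have on $[0,t]$
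\[
\dot x+c(Y)\dot y=z-uy+c(Y)vz\ge\tfrac14 .
\]
Indeed, if $|u|\le1/(4Y)$, then $|uy|\le\frac14$. Otherwise $c(Y)vz\ge Y\ge|uy|$. Integration gives
\begin{equation}\label{time}
t\le g(Y):=4(1+c(Y))(Y+1),
\end{equation}
and $g$ is continuous and increasing.

The system matrices are strictly upper triangular with bounded entries. Hence there is $C\ge1$ such that, for every control, the fundamental solution with $\Phi(0)=I$ satisfies $\|\Phi(t)^{-1}\|\le Ct^2$ for $t\ge1$. Define the jump function
\[
\varepsilon(p):=\frac1{4C}\,g(1+\|p\|)^{-4},\qquad p\in\R^3 ,
\]
and take $T>g(3)$. Suppose that there is a controlled $(\varepsilon,T)$-chain from $X$ to $X$. Let $f_i$ be its jump at time $t_i\ge i$, starting from the point $p_i$, for $i=1,\dots,\ell$. For the concatenated control, we have $p_i=\Phi(t_i)X_{i-1}$, where
\[
X_i:=X+\sum_{l\le i}\Phi(t_l)^{-1}f_l .
\]
If $\|X_{i-1}-X\|\le\frac12$, then \eqref{time} gives $t_i\le g(1+\|p_i\|)$. Consequently $\|f_i\|<t_i^{-4}/(4C)$ and $\|X_i-X_{i-1}\|\le1/(4i^2)$. Since $\sum_i1/(4i^2)<\frac12$, these estimates hold for all $i$ by induction. The last jump is shorter than $1$, so $\|p_\ell\|\le2$. This yields the contradiction $T\le t_\ell\le g(3)$.

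\textbf{Claim 2:} The point $X$ lies in $E_\rho$.

Fix $\delta,T>0$. For $Y\ge\max\{T,1\}$, let $\ell$ be the smallest positive integer with $1/\ell<\delta\rho(2Y+2)$. Since $\theta(1/Y)\le\rho(2Y+2)/(2\rho(0)Y)$, we can take $Y$ so large that
\[
\ell\,T\,\theta(1/Y)\le\frac{T(1/\delta+\rho(0))}{2\rho(0)Y}\le1 .
\]
The control $(u,v)=(0,1)$ steers $X$ to $(Y,Y,1)$ in time $Y$. Then repeat the following $\ell$ times: lower $z$ by a jump of length $1/\ell$, and apply $u=z/y$, $v=\theta(u)$ for time $T$. During this phase $\dot x=0$ and $0\le\dot y\le\theta(1/Y)$. So $y$ stays in $[Y,Y+1]$ and the state has norm at most $2Y+2$. Hence all jumps are permitted, and we arrive at a point $X'=(Y,y',0)$.

The system and the control range are invariant under time reversal combined with
\[
(x,y,z,u,v)\mapsto(-x,-y,z,-u,v).
\]
This map fixes $X$ and preserves the norm, and the bound $2Y+2$ holds on both sides of each jump. So it turns our chain into a controlled $(\delta\rho(\|\cdot\|),T)$-chain from $-X'$ to $X$. Finally, the plane $z=0$ consists of equilibria for $u=v=0$. Small jumps along the segment from $X'$ to $-X'$ therefore close the chain.
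\end{proof}

\end{document}
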